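\documentclass[11pt,reqno]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{assumption}{Assumption}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Rb}{\mathbb{R}}
\newcommand{\Qc}{\mathcal{Q}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\Gc}{\mathcal{G}}
\newcommand{\Tc}{\mathcal{T}}
\newcommand{\Hc}{\mathcal{H}}
\newcommand{\Kc}{\mathcal{K}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\sgn}{sgn}

\begin{document}
\title{Existence of mean-variance equilibria for singular control when delay is cheaper: A no-sabotage criterion}
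\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper asks when a finite-fuel singular control problem under the mean-variance criterion has a time-consistent equilibrium. The gross exposure is an uncontrolled nondegenerate scalar diffusion, the data are smooth and bounded, and postponing a purchase lowers its expected price. Under a transversality condition, an equilibrium control law exists if and only if the terminal cover and the retained loss are both nondecreasing in the gross loss. This is the no-sabotage condition of insurance theory. It involves neither the horizon nor the risk aversion, and no regularity is imposed on the law or its value function. For a uniform volume discount whose last units are always worth buying, the same condition decides existence among all strong Markov strategies, including absolutely continuous and randomized ones. This gives a Brownian example with no such equilibrium for any horizon and any positive risk aversion. We then add a regular control that enters the drift and a positive volatility polynomially, and let the cover enter the drift. Under a local form of the postponement assumption, the extended HJB system has no classical solution, with marginal value continuous up to maturity, near a nondegenerate point of the terminal free boundary where no-sabotage fails.
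\end{abstract}

\section{Introduction}

A decision maker who minimizes a mean-variance (MV) criterion generally wishes to abandon her earlier plans. Following Strotz (1955), one therefore looks for a strategy that none of her successive selves wants to change. For regular controls, Basak and Chabakauri (2010) computed such equilibria in portfolio selection, and Bj\"ork, Khapko and Murgoci (2017) described them by an extended Hamilton--Jacobi--Bellman (HJB) system.

For singular controls, Liang, Luo and Yuan (2024) introduced \emph{control laws}, which divide the state space into a waiting region and an action region. MV problems were studied by Liang and Luo (2025) for reinsurance and by Cao, Li, Young and Zou (2026) for dividends. Our starting point is Liang, Luo and Zhang (2026), abbreviated LLZ. They formulate a finite-fuel regular--singular MV problem with a state-dependent price of intervention, and relate smooth equilibria to an extended HJB system. Jia, Liang and Luo (2026) study regular--singular control under non-exponential discounting. LLZ construct equilibria only for prices that do not depend on the exposure. Whether equilibria exist otherwise is left open.

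Results for neighbouring problems suggest that a short horizon, nondegenerate noise or a larger class of strategies should be enough. Dong and Zheng (2025) solve an entropy-regularized MV stopping problem on short horizons. For regular control with non-exponential discounting, L\"u, Ma and Wang (2026) obtain a continuous equilibrium under ellipticity, and show that there may be none without it. Bodnariu, Lindensj\"o and Rodosthenous (2025) exhibit a singular control problem with non-exponential discounting that has no reflecting threshold equilibrium, and they restore existence with exploding control rates. The closest nonexistence result for the MV criterion is Christensen and Lindensj\"o (2020, Theorem 4.6), which concerns infinite-horizon stopping with continuous intensities. See also Bayraktar, Zhang and Zhou (2019) and Tan, Wei and Zhou (2021). The idea that an indifferent later self can destroy existence goes back to Peleg and Yaari (1973).

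We show that none of these three remedies is sufficient for MV singular control. We work in the regime where delaying a purchase lowers its expected price. There the obstruction is the failure of the \emph{no-sabotage condition}: at maturity, the cover and the retained loss should both be nondecreasing in the gross loss. In insurance theory this condition is imposed to prevent manipulation of claims (Huberman, Mayers and Smith, 1983; Carlier and Dana, 2003). Here it is forced by time consistency. There are three main results.

First, let the gross exposure be an uncontrolled nondegenerate diffusion. Under a transversality condition, an equilibrium control law exists if and only if no-sabotage holds (Theorem~\ref{thm:law}). No smoothness of the value function or the free boundary is assumed.

Second, in the same setting, let the price have a uniform volume discount whose last units are always worth buying. If no-sabotage fails, then no strong Markov strategy is an equilibrium (Theorem~\ref{thm:markov}). Rates, local times, lump sums and randomization are all allowed, and the value function may be discontinuous. We know of no earlier finite-horizon MV problem with smooth nondegenerate data for which this has been proved.

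Finally, we allow a regular control in the drift and volatility, and let the cover enter the drift. Under the local hypotheses of Theorem~\ref{thm:hjb}, no-sabotage is necessary for the extended HJB system of LLZ to have a solution in any neighbourhood of a terminal free boundary point, however small.

Section~\ref{sec:model} sets up the model. Section~\ref{sec:suff} proves sufficiency, and Section~\ref{sec:nec} proves the three main theorems. Section~\ref{sec:app} applies them to reinsurance. The appendix contains a differentiation lemma.

\section{Model}\label{sec:model}

\subsection{Problem setting}

Let $B$ be a Brownian motion. The cover $\xi$ is a nondecreasing right-continuous process with values in $[0,m]$, and the regular control $\pi$ takes values in a compact set $U$. The gross exposure $Z$ and the net exposure $X$ satisfy
\begin{equation}\label{Z}
\mathrm dZ_s=b(s,Z_s,\xi_s,\pi_s)\dd s+\sigma(s,Z_s,\pi_s)\dd B_s,\qquad X=Z-\xi,\qquad Z_t=z,\quad \xi_{t-}=y .
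\end{equation}
This is the state equation of LLZ, with a volatility that depends on $(X,\xi)$ through $X+\xi$. For constants $\gamma,\theta,\rho>0$, the cost to be minimized is
\[
J=\E[X_T]+\gamma\Var[X_T]+\theta\,\E\int_{[t,T]}e^{\rho(T-s)}c(X_{s-},s,\xi_{s-})\circ\mathrm d\xi_s .
\]
The symbol $\circ$ means that a jump is integrated unit by unit. Thus, with $\tau_u=\inf\{s\ge t:\xi_s>u\}$,
\begin{equation}\label{circ}
\int k(s,Z_s,\xi_{s-})\circ\mathrm d\xi_s=\int k(\tau_u,Z_{\tau_u},u)\dd u,
\end{equation}
where $u$ runs over the levels crossed by $\xi$.

Write $\Lc=\partial_t+b\,\partial_z+\frac12\sigma^2\partial_{zz}$ and
\[
\Gamma(t,z,y)=\theta e^{\rho(T-t)}\int_0^y c(z-u,t,u)\dd u,\qquad R=-\Lc\Gamma,\qquad \Phi(z,y)=\Gamma(T,z,y)-y .
\]
The next two assumptions are in force in Sections~\ref{sec:model}--\ref{sec:discount}. Section~\ref{sec:hjb} returns to \eqref{Z}.

\begin{assumption}\label{A1}
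The coefficients $b,\sigma$ depend only on $(t,z)$, and $\inf\sigma>0$. The functions $b,\sigma,c$ are smooth and bounded, with bounded derivatives.
\end{assumption}

\begin{assumption}[Delay is cheaper]\label{A2}
$R_y>0$. Equivalently, $\rho c>c_t+bc_x+\frac12\sigma^2c_{xx}$.
\end{assumption}

Assumption~\ref{A2} holds, for example, for a time-independent price that is bounded away from zero and depends weakly enough on the exposure. By It\^o's formula, $J+\Gamma(t,z,y)$ equals
\begin{equation}\label{I}
I=\E\Big[\int_t^TR(s,Z_s,\xi_s)\dd s+Z_T+\Phi(Z_T,\xi_T)\Big]+\gamma\Var[Z_T-\xi_T].
\end{equation}
We work with $I$ from now on. The letter $C$ denotes a positive constant that may change between occurrences.

At time $T$ the decision maker minimizes $\Phi(Z_T,\cdot)$. As in LLZ, ties are resolved in favour of the largest purchase. Hence every strategy below ends with
\[
\xi_T=Y(Z_T,\xi_{T-}),\qquad Y(z,y):=\text{the largest minimizer of }\Phi(z,\cdot)\text{ on }[y,m].
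\]
The \emph{terminal rule} $Y$ is nondecreasing in $y$. It is determined by $\theta$, $m$ and the terminal price alone.

\begin{definition}[No-sabotage]
The terminal rule satisfies the no-sabotage condition if
\begin{equation}\label{NS}\tag{NS}
0\le Y(z',y)-Y(z,y)\le z'-z\qquad\text{for all }z\le z'\text{ and }y\in[0,m].
\end{equation}
\end{definition}

\subsection{Markov Strategies and Admissible Control Laws}

Let $\Qc=[0,T)\times\Rb\times[0,m]$.

\begin{definition}[Markov strategy]
A Markov strategy is a Borel family $(\Pb_{t,z,y})_{(t,z,y)\in\Qc}$ of laws of $(Z,\xi)$ on $[t,T)$ with the following properties.

(1) Equation \eqref{Z} holds, and $B$ is a Brownian motion in the filtration of $(Z,\xi)$.

(2) Let $\tau<T$ be a stopping time of $Z$, and let $\Gc_\tau$ be generated by $Z$ up to time $\tau$ and $\xi$ strictly before $\tau$. Given $\Gc_\tau$, the law of $(Z_s,\xi_s)_{s\ge\tau}$ is $\Pb_{\tau,Z_\tau,\xi_{\tau-}}$.
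\end{definition}

The process $\xi$ need not be adapted to $B$, so randomization is permitted. Nothing is assumed about the way in which $\xi$ increases.

\begin{definition}[Admissible control law]
A Borel partition $(W,P)$ of $\Qc$ is an admissible control law if, from each initial state, the Skorokhod problem
\begin{equation}\label{Sk}
(s,Z_s,\xi_s)\in\overline W\quad(t<s<T),\qquad \int_{[t,T)}\one_W(s,Z_s,\xi_{s-})\circ\mathrm d\xi_s=0
\end{equation}
has a unique strong solution, and these solutions form a Markov strategy. The \emph{waiting law} is $(\Qc,\emptyset)$.
\end{definition}

\begin{remark}
This is the notion of LLZ, with two conventions made explicit that are used in their verification proof. A jump travels through $P$, and the generated control can be restarted from its current state.
\end{remark}

\subsection{Equilibrium Framework}

For a Markov strategy, let $v(t,z,y)$ be its cost \eqref{I}, and let $g(t,z,y)=\E_{t,z,y}[X_T]$. Both $v-z$ and $g-z$ are bounded Borel functions.

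A \emph{perturbation} at $(t,z,y)$ is a nonanticipative, nondecreasing, right-continuous process $\eta$ with values in $[y,m]$, such that $\eta_t$ is deterministic and $\eta_s\le\eta_t+M(s-t)$ for some constant $M$. Let $I^h(\eta)$ be the cost of using $\eta$ before $s=t+h$ and the strategy from then on. The law of total variance gives
\begin{equation}\label{split}
I^h(\eta)=\E\Big[\int_t^sR(u,Z_u,\eta_u)\dd u+v(s,Z_s,\eta_{s-})\Big]+\gamma\Var\big[g(s,Z_s,\eta_{s-})\big].
\end{equation}
With the strategy's own control $\xi$ in place of $\eta$, the right side equals $v(t,z,y)$.

\begin{definition}[Equilibrium]
A Markov strategy is a Markov equilibrium if, at every state and for every perturbation,
\[
\liminf_{h\downarrow0}\frac{I^h(\eta)-v(t,z,y)}{h}\ge0 .
\]
An equilibrium law is an admissible control law that generates a Markov equilibrium.
\end{definition}

This is the weak equilibrium condition of LLZ. When the strategy is adapted to $B$, our necessity proofs use only perturbations adapted to $B$.

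\section{Sufficient Conditions}\label{sec:suff}

In the situations considered below, \eqref{NS} reduces to one of two forms.

\begin{theorem}\label{thm:suff}
The waiting law is an equilibrium law in each of the following cases.

(1) $Y(z,y)=y\vee\ell(z)$, where $\ell$ is nondecreasing and $1$-Lipschitz.

(2) For a constant $\hat y$, we have $Y(z,y)=y$ if $y<\hat y$ and $Y(z,y)=m$ if $y\ge\hat y$.
\end{theorem}

\begin{proof}
The functions $R(s,z,y)$ and $\Phi(z,Y(z,y))$ are nondecreasing in $y$. A perturbation therefore cannot lower the expectation in \eqref{I}, and only the variance needs attention.

In both cases $z-Y(z,y)$ is nondecreasing in $z$, while $Y(z,y')-Y(z,y)$ is nonincreasing in $z$ for $y'\ge y$. By Chebyshev's association inequality, these two functions have nonpositive covariance under any law of $z$. Put $G_y=Z_T-Y(Z_T,y)$. It follows that $\Var G_{y'}\ge\Var G_y$.

Now take $y'=\eta_t$ and $s=t+h$. The perturbed net exposure at $T$ is $G_{y'}-\Theta$, where
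\[
\Theta=Y(Z_T,\eta_{s-})-Y(Z_T,y')\in[0,Mh]
\]
for small $h$. Given the history $\Gc_s$ of $(Z,\eta)$, the conditional covariance of $G_{y'}$ and $\Theta$ is again nonpositive. Hence
\[
\Cov(G_{y'},\Theta)\le Mh\,\big(\Var\E[G_{y'}\mid\Gc_s]\big)^{1/2}=o(h).
\]
Thus $\Var(G_{y'}-\Theta)\ge\Var G_y-o(h)$.
\end{proof}

\begin{remark}
The converse results need Assumption~\ref{A2}. If instead $R_y\le0$, then $W=\{y=m\}$ defines an equilibrium law whatever $Y$ is: every perturbation ends with $\xi_T=m$, and none lowers the running cost. They also need $\gamma>0$, since waiting minimizes \eqref{I} when $\gamma=0$.
\end{remark}

\section{Necessary Conditions}\label{sec:nec}

\subsection{Equilibrium Control Laws}

For a smooth equilibrium, the option of an immediate purchase gives $v_y\ge0$. The following substitute needs no regularity.

\begin{lemma}\label{lem:mono}
Fix a Markov equilibrium and an initial state. For almost every $s$, almost surely,
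\[
v(s,Z_s,y'')\le v(s,Z_s,\xi_{s-})\qquad\text{for all }y''\le\xi_{s-}.
\]
\end{lemma}

\begin{proof}
Call $(s,z,y')$ \emph{slow} if $\limsup_{h\downarrow0}(\xi_{s+h}-y')/h<\infty$ almost surely under $\Pb_{s,z,y'}$. A monotone path is differentiable almost everywhere. By Fubini's theorem and the Markov property, $(s,Z_s,\xi_{s-})$ is almost surely slow for almost every $s$.

Let $(s,z,y')$ be slow, let $\xi$ be the control started there, and let $y''\le y'$. Then $\eta_u=\xi_u\wedge(y'+M(u-s))$ is a perturbation at $(s,z,y'')$. It coincides with $\xi$ outside an event whose probability $p_M$ tends to zero as $M\to\infty$. By \eqref{split},
\[
|I^h(\eta)-v(s,z,y')|\le C\sqrt{p_M}
\]
uniformly in $h$. The equilibrium condition gives $v(s,z,y'')\le\liminf_hI^h(\eta)$. Let $M\to\infty$.
\end{proof}

The next lemma replaces differentiability of $g$.

\begin{lemma}\label{lem:diff}
Let $\psi$ be a bounded Borel function with $\E_{t,z}\psi(s,Z_s)\le\psi(t,z)$ for all $t<s<T$ and $z$. Put $f(t,z)=\E_{t,z}Z_T-\psi(t,z)$. Every nonempty open subset of $[0,T)\times\Rb$ contains a point $(t,z)$ for which there are $p\in\Rb$ and $h_n\downarrow0$ such that, for almost every $\lambda\in[1,2]$,
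\[
e_h(t,z,p):=\frac1h\,\E_{t,z}\big[\big(f(t+h,Z_{t+h})-f(t,z)-p(B_{t+h}-B_t)\big)^2\big]\to0\quad\text{along }h=\lambda h_n .
\]
\end{lemma}

\begin{proof}
See Appendix~\ref{app}.
\end{proof}

\begin{proposition}\label{prop:wait}
An equilibrium law makes no purchase before $T$.
\end{proposition}

\begin{proof}
\textbf{Step 1. The law preserves the order of initial levels.}

Let $\xi,\xi'$ solve \eqref{Sk} from $(t,z,y)$ and $(t,z,y')$, where $y\le y'$. The minimum $\xi\wedge\xi'$ stays in $\overline W$. It crosses each level at a time when $\xi$ or $\xi'$ crosses that level. By \eqref{circ}, it solves \eqref{Sk} from $(t,z,y)$, so uniqueness gives $\xi\le\xi'$.

Therefore $\psi(t,z,y):=\E_{t,z,y}\xi_T$ is nondecreasing in $y$, and
\[
\psi(t,z,y)=\E\psi(s,Z_s,\xi_{s-})\ge\E\psi(s,Z_s,y).
\]
Lemma~\ref{lem:diff} thus applies to $f=g(\cdot,\cdot,y)$ for each $y$.

\textbf{Step 2. The set $\overline W$ is all of $\Qc$.}

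Otherwise its complement contains $O\times\{y\}$ for some level $y$ and some nonempty open set $O$. Choose $(t,z)\in O$ by Lemma~\ref{lem:diff}. By \eqref{Sk} and right continuity, the control started at $(t,z,y)$ has $\xi_t>y$. Choose $\lambda$ so that, in addition, Lemma~\ref{lem:mono} holds at all the times $s=t+h$ with $h=\lambda h_n$. Limits below are taken along this sequence. Put
\[
N_h=g(s,Z_s,y)-g(t,z,y),\qquad M_h=g(s,Z_s,\xi_{s-})-g(t,z,y).
\]
We have $M_h\le N_h$ and $\E M_h=0$. Hence $\E|N_h-M_h|=\E N_h=o(\sqrt h)$. It follows that $M_h/\sqrt h$, like $N_h/\sqrt h$, converges in law to a centred normal variable of variance $p^2$. Fatou's lemma gives
\[
\liminf h^{-1}\Var M_h\ge p^2=\lim h^{-1}\Var N_h .
\]
Apply \eqref{split} to $\eta\equiv y$ and to $\xi$, and use Lemma~\ref{lem:mono}. We obtain
\[
\limsup\frac{I^h(\eta)-v(t,z,y)}h\le R(t,z,y)-\E R(t,z,\xi_t)<0,
\]
which contradicts equilibrium.

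So $\overline W=\Qc$. The constant control then solves \eqref{Sk}, and by uniqueness it is the generated control.
\end{proof}

We use the following transversality conditions.

\smallskip
\noindent(T1) $(\Phi_{yz},\Phi_{yy})\ne(0,0)$ wherever $\Phi_y=0$.

\noindent(T2) If $y_1\ne y_2$ both minimize $\Phi(z,\cdot)$ on some interval $[y,m]$, then $\Phi_z(z,y_1)\ne\Phi_z(z,y_2)$.
\smallskip

\noindent Both hold if $\Phi_{yy}>0$ everywhere. Both also hold if $c_x(\cdot,T,\cdot)$ never vanishes. Below, $N$ is a standard normal variable with density $\varphi$, and $L(a)=\E(a+N)^-$.

\begin{theorem}[Existence of equilibrium laws]\label{thm:law}
Suppose that Assumptions~\ref{A1} and~\ref{A2} and conditions (T1), (T2) hold. For every $\gamma>0$ and $T>0$, an equilibrium law exists if and only if \eqref{NS} holds. In that case every equilibrium law generates the same control as the waiting law.
\end{theorem}

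\begin{proof}
By Proposition~\ref{prop:wait}, it suffices to decide whether the waiting law is an equilibrium. Let $v$ be its cost. The perturbation $\eta\equiv y'$ costs exactly $v(t,z,y')$. Equilibrium therefore requires $v$ to be nondecreasing in $y$.

\textbf{Step 1. A tie rules out both \eqref{NS} and equilibrium.}

Suppose that the set $\mathcal M$ of minimizers of $\Phi(z_0,\cdot)$ on $[y,m]$ has at least two points. For $y_1\in\mathcal M$,
\[
\Phi(z,Y(z,y))-\Phi(z_0,Y(z,y))\le\Phi(z,y_1)-\Phi(z_0,y_1).
\]
Divide by $z-z_0$. As $z\downarrow z_0$, every limit point of $Y(z,y)$ minimizes $\Phi_z(z_0,\cdot)$ on $\mathcal M$. As $z\uparrow z_0$, every limit point maximizes it. By (T2), $Y(\cdot,y)$ has one-sided limits $y_+\ne y_-$ at $z_0$, so \eqref{NS} fails.

Start $Z$ at $(t,z_0)$ and let $t\uparrow T$. Each side of $z_0$ has limiting probability $\frac12$. Thus, with $\bar y=\max\mathcal M$,
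\[
v(t,z_0,y)\to z_0+\Phi(z_0,\bar y)+\tfrac\gamma4(y_+-y_-)^2 .
\]
On $[\bar y,m]$ the minimizer is unique, so $v(t,z_0,\bar y)\to z_0+\Phi(z_0,\bar y)$. Hence $v$ is not nondecreasing in $y$.

\textbf{Step 2. Without ties, failure of \eqref{NS} is visible at a regular point.}

If there are no ties, $Y$ is continuous. Put $\ell(z)=Y(z,0)$. The map $Y(z,\cdot)$ is idempotent with range $[\ell(z),m]$, so $Y(z,y)=y\vee\ell(z)$. If \eqref{NS} holds, Theorem~\ref{thm:suff} applies.

Suppose that \eqref{NS} fails. We claim that there is $z_0$ with
\begin{equation}\label{bad}
y_0:=\ell(z_0)\in(0,m),\qquad\alpha:=\Phi_{yy}(z_0,y_0)>0,\qquad\kappa:=\ell'(z_0)\notin[0,1].
\end{equation}
If $\Phi_{yy}(z,\ell(z))>0$ whenever $0<\ell(z)<m$, this follows from the implicit function and mean value theorems. Otherwise $\Phi_{yy}$ vanishes at such a point $(z_1,\ell(z_1))$. By (T1), the set $\{\Phi_y=0\}$ is locally a graph $z=\chi(y)$ with $\chi'(\ell(z_1))=0$. Since $\chi(\ell(z))=z$, there is a nearby $z_0$ with $0<|\chi'(\ell(z_0))|<1$. This point satisfies \eqref{bad}.

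\textbf{Step 3. Under \eqref{bad}, an early purchase is profitable.}

Let $A=\{\ell(Z_T)\le y_0\}$. Differentiating from the right,
\[
\partial_y^+v(t,z,y_0)=\E\int_t^TR_y\dd s+\E[\Phi_y(Z_T,y_0)\one_A]-2\gamma\Cov\big(Z_T-y_0\vee\ell(Z_T),\one_A\big).
\]
The condition $\kappa\notin[0,1]$ says exactly that
\begin{equation}\label{delta}
\delta:=|\kappa|-\sgn\kappa>0 .
\end{equation}
Fix $a>0$. Put $\eps=\sigma(T,z_0)\sqrt{T-t}$ and $z=z_0+a\eps\sgn\kappa$. As $t\uparrow T$, the variable $(Z_T-z_0)\sgn\kappa/\eps$ converges in law, with bounded moments, to $Q=a+N$. The net exposure, centred at $z_0-y_0$ and divided by $\eps$, converges to $-\delta Q-|\kappa|Q^-$. Since $\Phi_{yz}(z_0,y_0)=-\alpha\kappa$,
\begin{align*}
\lim_{t\uparrow T}\eps^{-1}\partial_y^+v(t,z,y_0)&=\alpha|\kappa|L(a)+2\gamma\Cov\big(\delta Q+|\kappa|Q^-,\one_{\{Q\le0\}}\big)\\
&\le(\alpha+2\gamma)|\kappa|L(a)-2\gamma\delta\varphi(a).
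\end{align*}
Finally, $L(a)=\int_0^\infty u\varphi(a+u)\dd u\le\varphi(a)/a^2$. The limit is negative for large $a$, so $v$ is not nondecreasing in $y$.
\end{proof}

\begin{remark}
Step 3 explains why the size of $\gamma$ is irrelevant. Consider a unit that is very likely to be bought at $T$. The option not to buy it is worth $O(\eps\varphi(a)/a^2)$, whereas buying it now reduces the variance by an amount of order $\eps\varphi(a)$. The current self therefore buys early. By Proposition~\ref{prop:wait}, no equilibrium law can sustain such a purchase.
\end{remark}

\subsection{Markov Equilibria under a Volume Discount}\label{sec:discount}

Suppose now that $\Phi_{yy}\le-\beta<0$, so that successive units in a terminal purchase become cheaper. Define
\[
\hat y(z)=\min\{y\in[0,m]:\Phi(z,m)\le\Phi(z,y)\}.
\]
By concavity, $Y(z,y)=y$ for $y<\hat y(z)$ and $Y(z,y)=m$ for $y\ge\hat y(z)$. Thus \eqref{NS} holds exactly when $\hat y$ is constant.

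\begin{theorem}[Existence of Markov equilibria]\label{thm:markov}
Suppose that Assumptions~\ref{A1} and~\ref{A2} hold, that $\Phi_{yy}\le-\beta<0$, and that $\sup\hat y<m$. For every $\gamma>0$ and $T>0$, a Markov equilibrium exists if and only if \eqref{NS} holds.
\end{theorem}

\begin{proof}
Sufficiency is Theorem~\ref{thm:suff}(2). Suppose that $\hat y$ is not constant and that a Markov equilibrium exists. We find a level from which, near maturity, the equilibrium must end with full cover. We then show that it buys nothing before $T$ from that level, which contradicts the terminal rule.

Put $\nu=\min\{\gamma,\beta/2\}$ and $y^\sharp=\sup\hat y$. For $y_*\in(\inf\hat y,y^\sharp)$, let
\[
k=m-y_*,\qquad\Delta(z)=\Phi(z,m)-\Phi(z,y_*).
\]
The continuous function $\Delta$ takes both signs. Also $\Delta(z)\le\Phi(z,y^\sharp)-\Phi(z,y_*)\le C(y^\sharp-y_*)$. Fix $y_*$ so close to $y^\sharp$ that $\Delta\le\nu k^2/10$. For initial levels $y\ge y_*$, put $\vartheta=(m-\xi_T)/k\in[0,1]$. Strong concavity gives
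\begin{equation}\label{conc}
\Phi(Z_T,\xi_T)-\Phi(Z_T,m)\ge\nu k^2\big(\vartheta(1-\vartheta)-\vartheta/10\big).
\end{equation}

\textbf{Step 1. Near maturity, $\E\vartheta$ avoids an interval.}

The perturbation $\eta\equiv m$ shows that $v(t,z,y)\le v(t,z,m)$. Let $p=\E_{t,z,y}\vartheta$. We have $X_T=Z_T-m+k\vartheta$ and $\E[\vartheta(1-\vartheta)]+\Var\vartheta=p(1-p)$. The running costs and $\Cov(Z_T,\vartheta)$ are uniformly $O(\sqrt{T-t})$. Hence
\[
0\ge v(t,z,y)-v(t,z,m)\ge\nu k^2\big(p(1-p)-\tfrac1{10}\big)-C\sqrt{T-t}.
\]
So there is $t_*<T$ such that $p(1-p)\le\frac15$ for $t\ge t_*$. In particular,
\begin{equation}\label{gap}
\E_{t,z,y}\vartheta\notin[\tfrac13,\tfrac23]\qquad\text{for all }t\ge t_*,\ z\in\Rb,\ y\ge y_* .
\end{equation}

\textbf{Step 2. From all these states, $\xi_T=m$ almost surely.}

Fix such a state and a countable dense set $\mathbb D\subset[t,T)$ containing $t$. The martingale $p_s=\E[\vartheta\mid\Gc_s]$, $s\in\mathbb D$, avoids $[\frac13,\frac23]$ by \eqref{gap} and the Markov property. It converges to $\vartheta$ as $s\uparrow T$, because $\xi_T=Y(Z_T,\xi_{T-})$. Under randomization it could jump over the interval, so we project onto the filtration of $Z$.

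Suppose that $p_t>\frac23$, and let $E=\{p_s>\frac23\text{ for all }s\in\mathbb D\}$. Doob's maximal inequality for $1-p$ gives
\[
\Pb(E\mid\Gc_s)\ge\tfrac12\quad\text{on }\{p_u>\tfrac23\text{ for all }u\in\mathbb D,\ u\le s\}.
\]
Let $A=\{\Pb(E\mid Z)>0\}$. Up to null sets, this is the smallest event determined by the path of $Z$ that contains $E$. The martingale $a_s=\Pb(A\mid Z_u,\,u\le s)$ is continuous, since $Z$ generates the Brownian filtration. By the Markov property, $a_s=\Pb(A\mid\Gc_s)$.

Consequently $a_t\ge\frac12$, and $\inf_sa_s\ge\frac12$ on $E$. The event $\{\inf_sa_s\ge\frac12\}$ is determined by $Z$, so it contains $A$. Let $\tau$ be the first time that $a$ equals $\frac14$. Optional stopping gives
\[
0=\Pb(A\cap\{\tau<T\})=\tfrac14\Pb(\tau<T).
\]
On $A^c$ we have $a_s\to0$, and hence $\tau<T$. Therefore $\Pb(A)=1$.

On $E$, however, $\xi_T<m$, which forces $\Delta(Z_T)>0$. Thus $A\subset\{\Delta(Z_T)>0\}$. This event has probability less than one, because $Z_T$ has full support. The contradiction proves that $p_t<\frac13$ at every state in \eqref{gap}.

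It follows that $\vartheta=\lim p_s\le\frac13$. If $\vartheta>0$, then \eqref{conc} gives $\Phi(Z_T,\xi_T)>\Phi(Z_T,m)$, contrary to the definition of $Y$. Hence $\vartheta=0$.

\textbf{Step 3. The cost of early purchases is a lower semicontinuous superharmonic function.}

For $t>t_*$ and $y\ge y_*$, put $\widehat R(t,z,y)=R(t,z,y)-R(t,z,y_*)$ and
\[
w(t,z,y)=\E_{t,z,y}\int_t^T\widehat R(s,Z_s,\xi_s)\dd s,\qquad F=w(\cdot,\cdot,y_*),\qquad\Tc_sF(t,z)=\E_{t,z}F(s,Z_s).
\]
By Step 2, neither $v-w$ nor $g$ depends on $y$. The equilibrium condition for $\eta\equiv y_*$ therefore reads
\begin{equation}\label{dini}
\limsup_{s\downarrow t}\frac{F(t,z)-\Tc_sF(t,z)}{s-t}\le0\qquad\text{at every }(t,z).
\end{equation}
By Lemma~\ref{lem:mono}, $w(t,z,y)\ge\E w(s,Z_s,\xi_{s-})\ge\Tc_sF(t,z)$ for almost every $s$. Together with \eqref{dini}, this gives $w\ge F$ everywhere. So, starting from level $y_*$, every stopping time $\tau<T$ of $Z$ satisfies
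\begin{equation}\label{super}
F(t,z)=\E\Big[\int_t^\tau\widehat R\dd s+w(\tau,Z_\tau,\xi_{\tau-})\Big]\ge\E\Big[\int_t^\tau\widehat R\dd s+F(\tau,Z_\tau)\Big].
\end{equation}
In particular $\Tc_sF\le F$, and the quotient in \eqref{dini} tends to zero. By the strong Feller property, $\Tc_sF$ is continuous on $\{t<s\}$. Hence $F=\sup_{s>t}\Tc_sF$ is lower semicontinuous.

\textbf{Step 4. No purchase starts in an open set on which $F$ is continuous.}

Let $O$ be the largest open subset of $(t_*,T)\times\Rb$ on which $F$ is continuous. Since the quotient in \eqref{dini} tends to zero, $F$ is a viscosity solution of $\Lc F=0$ in $O$. It is therefore a classical solution there.

Start from $(t,z,y_*)$ with $(t,z)\in O$. If $\tau$ is the exit time of $(s,Z_s)$ from a relatively compact open subset of $O$, then $F(t,z)=\E F(\tau,Z_\tau)$. By \eqref{super} and $R_y>0$, we have $\xi=y_*$ before $\tau$. Exhausting $O$, we find that $\xi=y_*$ strictly before the exit time from $O$.

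\textbf{Step 5. The set $O$ is the whole strip.}

Suppose that $K=((t_*,T)\times\Rb)\setminus O$ is nonempty. The sets
\[
K_n=\{(t,z)\in K:\ F(t,z)-\Tc_sF(t,z)\le n(s-t)\text{ for all }s\in(t,T)\}
\]
are relatively closed, by lower semicontinuity. They cover $K$, by \eqref{dini} and boundedness of $F$. Baire's theorem gives an open box $Q$ in the strip and an integer $n$ with $\emptyset\ne K\cap Q\subset K_n$. Choose an open box $Q'\Subset Q$ that meets $K$.

Take $(t,z)\in Q'$ and $s\in(t,T)$. Let $\tau$ be the minimum of $s$ and the exit time from $O\cap Q$. By Step 4, $\xi_{\tau-}=y_*$. The equality in \eqref{super} then gives $F(t,z)=\E F(\tau,Z_\tau)$. Hence
\[
0\le(F-\Tc_sF)(t,z)=\E\big[(F-\Tc_sF)(\tau,Z_\tau)\big].
\]
The integrand vanishes if $\tau=s$. It is at most $n(s-t)$ if $(\tau,Z_\tau)\in K\cap Q$. In the remaining case the process has left $Q$ before time $s$, which has probability at most $C(s-t)$. Thus $0\le F-\Tc_sF\le C(s-t)$ uniformly on $Q'$.

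Since $\Tc_sF$ is continuous on $\{t<s\}$, this makes $F$ continuous on $Q'$. That contradicts $Q'\cap K\ne\emptyset$.

By Steps 4 and 5, the control started at level $y_*$ after time $t_*$ buys nothing before $T$. It ends with $\xi_T=y_*$ on the event $\{\Delta(Z_T)>0\}$, which has positive probability. This contradicts Step 2.
\end{proof}

\subsection{The Extended HJB System with a Regular Control}\label{sec:hjb}

We now drop Assumptions~\ref{A1} and~\ref{A2} and return to \eqref{Z}. The function $R=-\Lc\Gamma$ then depends on $\pi$. Let $V$ be the unknown value function of LLZ, and put $v(t,z,y)=V(z-y,t,y)+\Gamma(t,z,y)$. In these coordinates, with $W=\{v_y>0\}$, their system for $y<m$ gives
\begin{equation}\label{HJB}
\left\{
\begin{aligned}
&\min\{H,v_y\}=0,\qquad H:=v_t+\min_{\pi\in U}\big\{bv_z+\sigma^2(\tfrac12v_{zz}+\gamma g_z^2)+R\big\},\\
&\Lc g=0\ \text{ for a minimizing }\pi,\text{ in the interior of }\overline W,\\
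&g_y=0\ \text{ outside }\overline W,\\
&v(T,z,y)=z+\Phi(z,Y(z,y)),\qquad g(T,z,y)=z-Y(z,y).
\end{aligned}\right.
\end{equation}

\begin{definition}[Local solution]\label{def:local}
A local solution at $(T,z_0,y_0)$ is a continuous pair $(v,g)$ that solves \eqref{HJB} on a neighbourhood of this point in $\{t\le T\}$ and has the following regularity. For $t<T$, the derivatives $v_t,v_z,v_{zz},v_y,g_z$ are continuous, and $g_t,g_{zz}$ are continuous in the interior of $\overline W$. If $b$ depends on $y$, then $v_z$ is also continuous up to $t=T$.
\end{definition}

Apart from the last sentence, this is weaker than the regularity in the verification theorem of LLZ. In particular, $g_{zz}$ may jump across the free boundary.

\begin{theorem}[Local obstruction]\label{thm:hjb}
Assume the following.

(1) $U$ is a finite union of compact intervals or points. The price $c$ is smooth. The functions $b$ and $\sigma$ are polynomials in $\pi$ with smooth coefficients, and $\sigma>0$.

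(2) The level $y_0\in(0,m)$ is the unique minimizer of $\Phi(z_0,\cdot)$ on $[0,m]$, and $\alpha:=\Phi_{yy}(z_0,y_0)>0$.

(3) At $(T,z_0,y_0)$, we have $\theta(\rho c-c_t-bc_x-\frac12\sigma^2c_{xx})+b_y>0$ for all $\pi\in U$.

\noindent If \eqref{HJB} has a local solution at $(T,z_0,y_0)$, then
\[
c_x\le0\le c_y\qquad\text{at }(z_0-y_0,T,y_0).
\]
\end{theorem}

By (2), $Y(z,y)=y\vee\ell(z)$ near $(z_0,y_0)$, where $\ell$ is smooth and $\kappa:=\ell'(z_0)=c_x/(c_x-c_y)$. Also $\alpha=\theta(c_y-c_x)$. The conclusion is therefore $\kappa\in[0,1]$, the infinitesimal form of \eqref{NS}.

The proof uses two standard interior estimates. They concern classical solutions $u(\tau,q)$ on a unit parabolic cylinder in one space variable, with ellipticity constants $0<\lambda\le\Lambda$. The conclusions hold on a smaller cylinder.

\smallskip
\noindent(E1) If $|u_\tau-\frac12au_{qq}|\le K|u_q|+K'$ with $a(\tau,q)\in[\lambda,\Lambda]$, then $u$ and $u_q$ have parabolic H\"older norms at most $C(\sup|u|+K')$. The constant and the exponent depend only on $\lambda,\Lambda,K$ (Kruzhkov, 1967; Lieberman, 1996).

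\smallskip
\noindent(E2) Let $u_\tau=\mathcal F(u_{qq},\tau,q)$, where $\mathcal F$ is concave in its first argument with slopes in $[\lambda/2,\Lambda/2]$. Suppose that $|u|\le K$ and that, for a fixed exponent, the H\"older norm of $\mathcal F(M,\cdot,\cdot)$ is at most $K(1+|M|)$. Then $u_\tau$ and $u_{qq}$ obey H\"older bounds depending only on these data (Wang, 1992; Lieberman, 1996).

\begin{proof}[Proof of Theorem~\ref{thm:hjb}]
Suppose that $\kappa\notin[0,1]$, and define $\delta>0$ by \eqref{delta}. Let $p_0=1+\Phi_z(z_0,y_0)=v_z(T,z_0,y_0)$. Condition (3) says that $R_y+b_yp_0>0$ at $(T,z_0,y_0)$.

\textbf{Step 1. Near $(T,z_0,y_0)$, every point with $t<T$ lies in $\overline W$.}

On a box of small radius $\iota$ around this point,
\[
R_y(t,z,y',\pi)+b_y(t,z,y',\pi)v_z(t,z,y)>0\qquad\text{for all }y,y',\pi .
\]
Moreover $v(T,z_0,\cdot)$ is strictly increasing on $[y_0,y_0+\iota]$. So, for $(t,z)$ close to $(T,z_0)$, some level in $(y_0+\iota/2,y_0+\iota)$ belongs to $W$.

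Suppose that $(t,z,y)\notin\overline W$ for such $(t,z)$ and some $y$ with $|y-y_0|<\iota/2$. Let $\bar y>y$ be the first level above $y$ in $\overline W$. Outside $\overline W$, both $v$ and $g$ are locally independent of $y$. Hence $v_t,v_z,v_{zz},g_z$ take the same values at $y$ and $\bar y$. The displayed inequality gives $H(t,z,y)<H(t,z,\bar y)=0$, contrary to \eqref{HJB}. Therefore $H=0$ and $\Lc g=0$ throughout a smaller box.

\textbf{Step 2. We rescale at two levels and pass to the limit.}

Uniformly in the level, $g(T,\cdot,y)$ is Lipschitz and $v(T,\cdot,y)$ is $C^{1,1}$ near $z_0$. For $z_1$ near $z_0$, the barriers $\pm C[\eps+((z-z_1)^2+C(T-t))/\eps]$ give
\[
|g(t,z,y)-g(T,z_1,y)|\le C\big(|z-z_1|+\sqrt{T-t}\big).
\]
By (E1), $g_z$ is bounded. Thus $v$ solves a linear equation with bounded coefficients and source. Quadratic barriers show that $v$ differs from the tangent line of $v(T,\cdot,y)$ at $z_1$ by at most $C((z-z_1)^2+T-t)$.

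Set $t=T-\eps^2\tau$ and $z=z_0+\eps q\sgn\kappa$. For $y=y_0$ and for $y=y_0-\sqrt\eps$, define
\[
v^\eps(\tau,q)=\frac{v(t,z,y)-v(T,z_0,y_0)-p_0(z-z_0)}{\eps^2},\qquad g^\eps(\tau,q)=\frac{g(t,z,y)-(z_0-y_0)}\eps .
\]
The barriers, (E1) and (E2) give a subsequence along which these functions converge locally uniformly on $\{\tau\ge0\}$. On $\{\tau>0\}$, the derivatives $v^\eps_\tau,v^\eps_q,v^\eps_{qq},g^\eps_q$ converge locally uniformly as well. The limits $v^0,g^0$ have quadratic and linear growth, and
\[
v^0_\tau=\Hc\big(\tfrac12v^0_{qq}+\gamma(g^0_q)^2\big),\qquad\Hc(S):=\min_{\pi\in U}\{bp_0+\sigma^2S+R\}\big|_{(T,z_0,y_0)} .
\]
The function $\Hc$ is concave, with slopes in some $[\lambda,\Lambda]\subset(0,\infty)$. A limit of minimizers is a minimizer, and the corresponding $\sigma^2$ is a supergradient of $\Hc$. Hence $g^0_\tau=\frac12ag^0_{qq}$ in the viscosity sense, where at each contact point $a$ is some supergradient of $\Hc$ at $\frac12v^0_{qq}+\gamma(g^0_q)^2$.

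At the lower level the initial data are $g^0=-\delta q$ and $v^0=A_0q^2$, for a constant $A_0$. The maximum principle gives
\[
g^0=-\delta q,\qquad v^0=A_0q^2+\Hc(S_0)\tau,\qquad S_0:=A_0+\gamma\delta^2 .
\]
Write the limits at level $y_0$ as $g^0=-\delta q-|\kappa|d$ and $v^0=A_0q^2+\Hc(S_0)\tau+D$. Since $v_y\ge0$, we have $D\ge0$. Put
\[
n=-d_q,\qquad f(n)=\gamma|\kappa|n(2\delta-|\kappa|n),\qquad w=\tfrac12D_{qq}-f(n),\qquad\Kc(w)=\Hc(S_0+w)-\Hc(S_0).
\]
Then $n$ is bounded, and
\begin{equation}\label{limit}
\begin{aligned}
D_\tau&=\Kc(w),&D(0,q)&=\tfrac12\alpha\kappa^2(q^-)^2,\\
d_\tau&=\tfrac12a\,d_{qq},\quad a\in[\Kc'_+(w),\Lambda],\qquad&d(0,q)&=q^- .
\end{aligned}
\end{equation}
Here $\Kc'_+$ is the right derivative, and the second equation holds in the viscosity sense just described.

Rescale time so that $\Kc'_+(0)=1$. Then $\Kc(w)\le w$, and It\^o's formula gives
\begin{equation}\label{duh}
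0\le D(\tau,q)\le\tfrac12\alpha\kappa^2\,\E\big[((q+B_\tau)^-)^2\big]-\int_0^\tau\E f\big(n(u,q+B_{\tau-u})\big)\dd u .
\end{equation}
We show that this fails for some large $q$.

\textbf{Step 3. The slope $n$ is nonnegative, and $n$ and $w$ have Gaussian tails.}

Suppose that $d(\tau,q_1)<k<d(\tau,q_2)$ for some $q_1<q_2$. By the maximum principle, the components of $\{d<k\}$ and $\{d>k\}$ in $[0,\tau]\times\Rb$ that contain these points both reach the initial line. Disjoint paths across a strip keep the order of their endpoints. This contradicts the monotonicity of $q^-$. Hence $n\ge0$.

Write $r=q/\sqrt\tau$. Comparison with $0$ and with a convex solution of the heat equation gives
\[
0\le d\le\sqrt{\Lambda\tau}\,L(r/\sqrt\Lambda).
\]
Estimate (E1) passes to the limit. On cylinders of radius comparable to $\sqrt\tau$, it bounds the scale-invariant H\"older norm of $n$ by $Ce^{-r^2/C}$ for $r\ge0$. Then \eqref{duh} gives $0\le D\le C\tau e^{-r^2/C}$ for $r\ge0$. Divide $D$ by this bound at the centre of a cylinder, rescale, and apply (E2). We obtain
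\[
|w|\le Ce^{-r^2/C}\qquad(r\ge0).
\]

\textbf{Step 4. The function $d$ dominates a multiple of the heat solution.}

By (1), $\Kc$ is semialgebraic. Its right derivative is semialgebraic and right-continuous, so its Puiseux expansion gives $1-\Kc'_+(w)\le C(w^+)^{1/C}$. By Step 3, for a large $C\ge1$,
\[
\Kc'_+(w)\ge\underline a(r):=\max\big\{\lambda,\ 1-Ce^{-(r^+)^2/C}\big\}.
\]
Let $\varrho$ be the probability density proportional to $\underline a(x)^{-1}\exp(-\int_0^xu/\underline a(u)\dd u)$, and put
\[
G(r)=\int_\Rb(x-r)^+\varrho(x)\dd x .
\]
Since $(\underline a\varrho)'=-x\varrho$, the density has mean zero and $G-rG'=\underline aG''$. Thus $\underline d=\sqrt\tau\,G(r)$ is convex in $q$, has initial value $q^-$, and solves $\underline d_\tau=\frac12\underline a\,\underline d_{qq}$. Comparison in \eqref{limit} gives $d\ge\underline d$.

Because $\int_0^\infty u(1/\underline a(u)-1)\dd u<\infty$, we have $\varrho\ge\varphi/C$ on $[0,\infty)$. Also $G(r)\ge\max\{G(0),-r\}$ for $r\le0$. Hence $G\ge L/C$ on $\Rb$. The function $\sqrt\tau L(q/\sqrt\tau)$ solves the heat equation, so
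\begin{equation}\label{lower}
\E\,d(u,q+B_{1-u})\ge L(q)/C\qquad(0<u<1).
\end{equation}

\textbf{Step 5. We contradict \eqref{duh}.}

By Step 3 there is $K>0$ such that $f(n)\ge\gamma|\kappa|\delta\,n-C\one_{\{q\le K\sqrt\tau\}}$. Thus \eqref{duh} at $\tau=1$ implies
\begin{equation}\label{last}
\int_0^1\E\,n(u,q+B_{1-u})\dd u\le C\,\E\big[((q+N)^-)^2\big]+C\int_0^1\Pb\big(q+B_{1-u}\le K\sqrt u\big)\dd u .
\end{equation}
As $q\to\infty$, the first term on the right is $o(\Pb(N>q))$. So is the last integrand, for each fixed $u>0$. By independence of increments, that integrand is at most $\Pb(N>q)/\Pb(N>K)$. Dominated convergence shows that the whole right side is $o(\Pb(N>q))$.

Integrate \eqref{last} over $q\ge q_0$. Since $n=-d_q$ and $\int_{q_0}^\infty\Pb(N>q)\dd q=L(q_0)$, we get
\[
\int_0^1\E\,d(u,q_0+B_{1-u})\dd u=o(L(q_0))\qquad(q_0\to\infty).
\]
This contradicts \eqref{lower}.
\end{proof}

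\section{Reinsurance Application}\label{sec:app}

LLZ use a premium that is affine in the accumulated cover. We add a small adjustment for the current exposure:
\begin{equation}\label{premium}
c(x,t,y)=c_0+c_1y+c_2\tanh x,\qquad\min\{c_0,\ c_0+c_1m\}>0 .
\end{equation}
When $c_2>0$, an insurer with a higher exposure pays more.

\begin{proposition}\label{prop:app}
Let Assumption~\ref{A1} hold. If $|c_2|$ is sufficiently small, the following statements hold for all $\gamma>0$ and $T>0$.

(1) If $\theta c_0<1<\theta(c_0+c_1m)$, an equilibrium law exists if and only if $c_2\le0$.

(2) If $\theta(c_0+c_1m)<1<\theta(c_0+c_1m/2)$, a Markov equilibrium exists if and only if $c_2=0$.
\end{proposition}

\begin{proof}
For small $|c_2|$, Assumption~\ref{A2} holds, and $\Phi_{yy}=\theta(c_1-c_x)$ is uniformly close to $\theta c_1$.

In case (1), $c_1>0$. The minimizer $\ell(z)$ is interior, with $\ell'=c_x/(c_x-c_1)$. This lies in $[0,1]$ exactly when $c_2\le0$. Apply Theorem~\ref{thm:law}.

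In case (2), $c_1<0$. The level $\hat y(z)$ stays in a compact subset of $(0,m)$, and the average of $\theta c(z-u,T,u)$ over $u\in[\hat y(z),m]$ equals one. If $c_2\ne0$, the average over a fixed interval is strictly monotone in $z$, so $\hat y$ is not constant. If $c_2=0$, it is constant. Apply Theorem~\ref{thm:markov}.
\end{proof}

\begin{remark}[An explicit problem with no Markov equilibrium]
Let $Z$ be a Brownian motion, let $\theta=\rho=m=1$, and let
\[
c(x,t,y)=\tfrac74-y+\tfrac1{10}\tanh x .
\]
Then $c>\frac12c_{xx}$ and $\Phi_{yy}\le-1$, and $\hat y$ is nonconstant with values in $[0.3,0.7]$. By Theorem~\ref{thm:markov}, there is no Markov equilibrium for any $\gamma>0$ and $T>0$.
\end{remark}

\begin{remark}[Two lines of business]
In the insurance model of LLZ, with mean reversion rate $b_0$, we have $U=[0,1]$ and
\[
b=a_L(1-\pi)+\big(a_H-\alpha_2(y-m)\big)\pi-b_0(z-y),\qquad\sigma=\sigma_L(1-\pi)+\sigma_H\pi .
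\]
Take $\sigma_H>\sigma_L>0$ and $0\le\alpha_2<\rho+b_0$. Use the premium \eqref{premium} with $\theta c_0<1<\theta(c_0+c_1m)$. At $(T,0,\ell(0))$, the quantity in Theorem~\ref{thm:hjb}(3) equals $\rho+b_0-\alpha_2\pi+O(c_2)$. Hence, for every sufficiently small $c_2>0$, the extended HJB system has no local solution there in the sense of Definition~\ref{def:local}. This does not conflict with the explicit solutions of LLZ, whose premiums are independent of $x$.
\end{remark}

\paragraph{Scope of the results.}
For a convex terminal cost that violates \eqref{NS}, Theorem~\ref{thm:law} excludes all control laws. We do not decide whether some other Markov strategy, such as one with a finite purchase rate, is then an equilibrium. With a regular control, Theorem~\ref{thm:hjb} excludes solutions of the extended HJB system but does not address irregular equilibria. Strategies that depend on the whole past are not considered.

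\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Basak, S. and Chabakauri, G. (2010). Dynamic mean-variance asset allocation. \emph{Review of Financial Studies} 23.

Bayraktar, E., Zhang, J. and Zhou, Z. (2019). Time consistent stopping for the mean-standard deviation problem: The discrete time case. \emph{SIAM Journal on Financial Mathematics} 10. arXiv:1802.08358.

Bj\"ork, T., Khapko, M. and Murgoci, A. (2017). On time-inconsistent stochastic control in continuous time. \emph{Finance and Stochastics} 21.

Bodnariu, A., Lindensj\"o, K. and Rodosthenous, N. (2025). Time-inconsistent singular control problems: Reflection and absolutely continuous controls with exploding rates. arXiv:2507.04836.

Cao, J., Li, D., Young, V. R. and Zou, B. (2026). Equilibrium strategies for singular dividend control problems under the mean-variance criterion.

Carlier, G. and Dana, R.-A. (2003). Pareto efficient insurance contracts when the insurer's cost function is discontinuous. \emph{Economic Theory} 21.

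Christensen, S. and Lindensj\"o, K. (2020). On time-inconsistent stopping problems and mixed strategy stopping times. \emph{Stochastic Processes and their Applications} 130. arXiv:1804.07018.

Dong, Y. and Zheng, H. (2025). Extended HJB equation for mean-variance stopping problem: Vanishing regularization method. arXiv:2510.24128.

Huberman, G., Mayers, D. and Smith, C. W. (1983). Optimal insurance policy indemnity schedules. \emph{Bell Journal of Economics} 14.

Jia, Y., Liang, Z. and Luo, X. (2026). Equilibria for time-inconsistent regular-singular control problems with non-exponential discount. arXiv:2609.08877.

Kruzhkov, S. N. (1967). Nonlinear parabolic equations with two independent variables. \emph{Trudy Moskovskogo Matematicheskogo Obshchestva} 16.

Liang, Z. and Luo, X. (2025). Stackelberg reinsurance and premium decisions with MV criterion and irreversibility. \emph{SIAM Journal on Financial Mathematics} 16.

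Liang, Z., Luo, X. and Yuan, F. (2024). Equilibria for time-inconsistent singular control problems. \emph{SIAM Journal on Control and Optimization} 62. arXiv:2310.09198.

Liang, Z., Luo, X. and Zhang, J. (2026). Equilibrium for regular-singular control under mean-variance criterion: A unified approach via control laws. arXiv:2607.26635.

Lieberman, G. M. (1996). \emph{Second Order Parabolic Differential Equations}. World Scientific.

L\"u, Q., Ma, B. and Wang, H. (2026). Well-posedness of degenerate equilibrium Hamilton--Jacobi--Bellman equations. arXiv:2612.35173.

Peleg, B. and Yaari, M. E. (1973). On the existence of a consistent course of action when tastes are changing. \emph{Review of Economic Studies} 40.

Strotz, R. H. (1955). Myopia and inconsistency in dynamic utility maximization. \emph{Review of Economic Studies} 23.

Tan, K. S., Wei, W. and Zhou, X. Y. (2021). Failure of smooth pasting principle and nonexistence of equilibrium stopping rules under time-inconsistency. \emph{SIAM Journal on Control and Optimization} 59. arXiv:1807.01785.

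Wang, L. (1992). On the regularity theory of fully nonlinear parabolic equations: II. \emph{Communications on Pure and Applied Mathematics} 45.

\endgroup

\appendix
\section{Proof of Lemma~\ref{lem:diff}}\label{app}

\begin{proof}
Start $Z$ at a point $(t_0,z_0)$ of the given open set, and fix $t_0<t_1<t_2<T$. The process $\psi(s,Z_s)$ is a bounded supermartingale in the Brownian filtration $(\mathcal F_s)$. At every time outside a countable set, it agrees almost surely with its right-continuous regularization. At those times in $[t_0,t_2]$, the Doob--Meyer decomposition and martingale representation give
\[
f(s,Z_s)=f_0+\int_{t_0}^s\zeta_u\dd B_u+A_s .
\]
Here $\E\int_{t_0}^{t_2}\zeta_u^2\dd u<\infty$, and $A$ is predictable and nondecreasing, with $A_{t_0}=0$ and $A_{t_2}\in L^2$. By the Markov property, for small $h$ and almost every $s\in[t_0,t_1]$,
\[
e_h(s,Z_s,\zeta_s)\le\frac2h\,\E\Big[\int_s^{s+h}(\zeta_u-\zeta_s)^2\dd u\,\Big|\,\mathcal F_s\Big]+\frac2h\,\E\big[(A_{s+h}-A_s)^2\,\big|\,\mathcal F_s\big].
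\]
We show that both terms tend to zero in $\mathrm ds\otimes\Pb$-measure. For the first, this follows from continuity of translations in $L^2$.

For the second, enumerate the jumps of $A$ by predictable times $\tau_1,\tau_2,\dots$ with disjoint graphs. Fix an integer $K$. Using announcing sequences, choose stopping times $\tau_k'<\tau_k$ such that the adapted set $S=\bigcup_{k\le K}[\tau_k',\tau_k)$ has arbitrarily small $\mathrm ds\otimes\Pb$-measure in $[t_0,t_1]$.

On each path, for small $h$ and all $s\notin S$, the interval $(s,s+h]$ contains none of $\tau_1,\dots,\tau_K$. Therefore
\[
\limsup_{h\downarrow0}\ \sup_{s\in[t_0,t_1]\setminus S}(A_{s+h}-A_s)\le j_K:=\sup_{k>K}(A_{\tau_k}-A_{\tau_k-}).
\]
Also $h^{-1}\int_{t_0}^{t_1}(A_{s+h}-A_s)\dd s\le A_{t_2}$. Since $S$ is adapted, the reverse Fatou lemma, with dominating variable $A_{t_2}^2$, gives
\[
\limsup_{h\downarrow0}\ \E\int_{t_0}^{t_1}\one_{\{s\notin S\}}\frac1h\,\E\big[(A_{s+h}-A_s)^2\mid\mathcal F_s\big]\dd s\le\E[j_KA_{t_2}].
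\]
The right side tends to zero as $K\to\infty$. This proves convergence in measure.

It follows that, for any $h_n\downarrow0$, the quantity $e_{\lambda h_n}(s,Z_s,\zeta_s)$ tends to zero in measure as a function of $(\lambda,s,\omega)$. Along a subsequence it converges almost everywhere. The process $(s,Z_s)$ spends positive time in the given open set. By Fubini's theorem we may therefore choose $(s,\omega)$ such that $(s,Z_s(\omega))$ lies in that set and the convergence holds for almost every $\lambda$. Take $(t,z,p)=(s,Z_s(\omega),\zeta_s(\omega))$.
\end{proof}

\end{document}
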